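\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{setting}{Setting}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{Online conformal prediction with memoryless step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online conformal prediction attains coverage on arbitrary sequences by correcting for its past errors, which makes those errors dependent even for I.I.D.\ data. We show that multiplying each step size by an independent exponential variable removes the dependence. With a constant mean step size the method becomes exactly solvable: for every score distribution, the stationary threshold follows a Gibbs law, and the miscoverage events are \emph{exactly independent}, each with probability $\alpha$. For $\alpha\neq1/2$, no other multiplier distribution achieves this. With decaying step sizes, we find the worst-case order of the total variation distance between the entire future error sequence and independent coin flips. Adversarial long-run coverage and convergence to the population quantile are both retained.
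\end{abstract}

\section{Introduction}

Suppose that data points $(X_t,Y_t)$ arrive one at a time, and that before seeing $Y_t$ we must issue a prediction set $\cC_t(X_t)$. Write $e_t$ for the indicator that the set misses $Y_t$. An oracle that knows the distribution of the data can make $e_1,e_2,\dots$ independent $\Ber(\alpha)$ variables. This property is the classical criterion for backtesting interval forecasts \citep{christoffersen}. It determines how long streaks of errors will be, how much the coverage will vary from week to week, and the coverage on any prespecified set of days.

\citet{abb} study a threshold that rises after each error and falls after each success. They prove that with decaying step sizes it has long-run coverage on every sequence and converges on I.I.D.\ sequences. Their experiments also reveal a side effect. With a fixed step size, coverage over a rolling window varies \emph{less} than it does for the oracle, because a streak of errors provokes an oversized set. They call this overcorrection, and find it milder when the step size decays. We ask whether some choice of step sizes removes it altogether, so that the errors have the same law as the oracle's.

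This might seem impossible, since correction is the source of the adversarial guarantee, and for deterministic step sizes it is (Proposition~\ref{prop:deterministic}). Exponentially distributed step sizes, however, give both of the following guarantees.
\begin{enumerate}
\item \textbf{Worst-case guarantee (Theorem~\ref{thm:adversarial}):} If the mean step size is $\eta_t\propto t^{-a}$ with $a\in(0,1)$, then against any adversary
\[\frac1T\sum_{t=1}^Te_t=\alpha+O_{\PP}\big(T^{-(1-a)}+T^{-1/2}\big).\]
\item \textbf{Independence guarantee (Theorems~\ref{thm:exact} and~\ref{thm:decay}):} Suppose the scores are I.I.D. For constant $\eta_t$, the errors in the stationary regime are exactly I.I.D.\ $\Ber(\alpha)$. For $\eta_t\propto t^{-a}$, the total variation distance between $(e_n,e_{n+1},\dots)$ and an infinite I.I.D.\ $\Ber(\alpha)$ sequence is $O(n^{a-1/2})$, uniformly over score distributions. It is $O(n^{-(1-a)/2})$ if the score density is bounded below near the quantile.
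\end{enumerate}

\subsection{Method and Setup}

Fix $\alpha\in(0,1)$ and score functions $s_t$ with values in $[0,B]$. The prediction set is $\cC_t(x)=\{y:s_t(x,y)\le q_t\}$, so that $e_t=\mathbf 1\{S_t>q_t\}$ where $S_t=s_t(X_t,Y_t)$. We update the threshold by
\begin{equation}\label{eq:update}
q_{t+1}=q_t+\eta_tW_t\,(e_t-\alpha),\qquad W_t\sim\Exp(1).
\end{equation}
The numbers $\eta_t>0$ are deterministic. The multiplier $W_t$ is drawn after $Y_t$ is revealed, independently of everything so far. Setting $W_t\equiv1$ instead gives the method of \citet{abb}. Unless we say otherwise, $q_1$ is a fixed point of $[0,B]$.

Let $\cF_t$ be the history up to and including $W_t$. We consider two settings.
\begin{setting}[Adversarial setting]\label{set:adv}
Each $S_t\in[0,B]$ is arbitrary, and may depend on $\cF_{t-1}$ and hence on $q_t$.
\end{setting}
\begin{setting}[I.I.D.\ setting]\label{set:iid}
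Given $\cF_{t-1}$, the score $S_t$ has a fixed distribution function $F$, supported in $[0,B]$. This holds when the data are I.I.D.\ and the score function is pretrained.
\end{setting}

We measure the departure from the oracle by
\[\Dist_n=\TV\big(\mathrm{Law}(e_n,e_{n+1},\dots),\ \Ber(\alpha)^{\otimes\infty}\big).\]
Every event determined by the errors from time $n$ onward, over any horizon, has probability within $\Dist_n$ of its probability for the oracle. In particular, $|\PP(Y_t\in\cC_t(X_t))-(1-\alpha)|\le\Dist_n$ for each $t\ge n$.

\subsection{Related work}

Adversarial long-run coverage was introduced by \citet{gibbs}. The threshold form of their update is the quantile tracker of \citet{pid}, which \citet{abb} analyze for general step sizes. \citet{gibbs} and \citet{zaffran} study the constant-step procedure as a Markov chain, through bounds and small-step expansions. \citet{feldman} use the length of miscoverage streaks as an empirical diagnostic. Recent work determines the cost of a worst-case coverage constraint on I.I.D.\ data \citep{gui,liu}. In particular, \citet{gui} show that truncated split conformal prediction is minimax for cumulative disagreement with an oracle. That criterion is a sum of per-round errors, and is at least of order $\sqrt T$ in the worst case, so it does not control the joint law of $(e_t)$.

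The closest result is that of \citet{vovk}: smoothed conformal predictors make I.I.D.\ errors on exchangeable data. Those predictors have no adversarial guarantee. A truncated version would inherit their independence while the truncation is inactive, but the argument needs the ranks of all scores and exchangeability of the whole history. The update~\eqref{eq:update} stores one number, sees one bit per round, and recovers from an arbitrary past.

Several of our tools have precedents outside conformal prediction. Theorem~\ref{thm:exact} has the form of the output theorem of \citet{burke}, in which the state of a queue is independent of its past departures. Interpolating the moves in~\eqref{eq:update} linearly gives a telegraph, or one-dimensional zig-zag, process. Such processes are known to have Gibbs invariant laws under which position and velocity are independent \citep{monmarche,bierkens}, and our identity~\eqref{eq:onestep} is a discrete-time form of that fact. \citet{yoshida} use random learning rates to make a variant of stochastic gradient descent approximate a related sampler. Finally, for decaying steps we compare the algorithm with a process that follows the changing equilibrium exactly. That idea appears in \citet{escort} and, for annealed Langevin dynamics, in \citet{guo}.

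\subsection{Our contribution}

To our knowledge, this is the first proof that a quantile tracker can make independent errors. We characterize the step size distributions for which it does, and obtain the law of its threshold in closed form. For step sizes decaying as $t^{-a}$, we show that independence is reached uniformly over score distributions if and only if $a<1/2$, with matching upper and lower bounds on the rate. None of these results requires the scores to have a density or a unique quantile.

\section{Main results in the adversarial setting}

We first check that randomization preserves long-run coverage. As in \citet{abb}, let $\Delta_1=\eta_1^{-1}$ and $\Delta_t=\eta_t^{-1}-\eta_{t-1}^{-1}$ for $t\geq 2$. Let $M_T=\max_{t\le T}\eta_tW_t$ and $M_\infty=\sup_TM_T$.

\begin{theorem}\label{thm:adversarial}
In Setting~\ref{set:adv}, let $\eta_t$ be any positive sequence, and fix $T\ge1$ and $\delta\in(0,1)$.

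Then, with probability at least $1-\delta$,
\[\left|\frac1T\sum_{t=1}^Te_t-\alpha\right|\le\frac{B+M_T}{T}\,\|\Delta_{1:T}\|_1+2\sqrt{\frac{\log(2/\delta)}T}.\]
\end{theorem}

For $\eta_t=ct^{-a}$ we have $\|\Delta_{1:T}\|_1=T^a/c$. Also $M_\infty$ has finite moments of all orders, because $\E M_\infty^p\le p!\sum_t\eta_t^p<\infty$ for integers $p>1/a$. For the schedules $a>1/2$ recommended by \citet{abb}, the rate is therefore unchanged, although the bound now holds with high probability rather than surely. A term of order $T^{-1/2}$ is unavoidable for any method whose errors resemble coin flips.

\section{Results for I.I.D.\ data}

Let $q^*\in[0,B]$ be a $(1-\alpha)$-quantile of $F$. We call it \emph{unique} if $F(q)<1-\alpha$ for all $q<q^*$ and $F(q)>1-\alpha$ for all $q>q^*$. Our starting point is that decay alone never eliminates overcorrection.

\begin{proposition}\label{prop:deterministic}
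In Setting~\ref{set:iid}, assume $q^*$ is unique. Take $W_t\equiv1$, and let $\eta_t$ be any bounded positive sequence with $\sum_t\eta_t=\infty$.

Then $\Dist_n=1$ for every $n$.
\end{proposition}

\subsection{Results with a constant mean step size}

The excess quantile loss of a threshold $q$ is the nonnegative convex function
\[L(q)=\int_{q^*}^q\big(F(x)-(1-\alpha)\big)\,dx.\]
For $\eta>0$, define the Gibbs density
\[\pi_\eta(q)=\frac{e^{-\beta L(q)}}{Z_\eta},\qquad\beta=\frac1{\alpha(1-\alpha)\eta},\qquad Z_\eta=\int_{\mathbb R}e^{-\beta L}.\]

\begin{theorem}\label{thm:exact}
In Setting~\ref{set:iid}, let $F$ be arbitrary, let $\eta_t\equiv\eta>0$, and let $q_1\sim\pi_\eta$.

Then for every $T$ the variables $e_1,\dots,e_T,q_{T+1}$ are mutually independent, with
\[e_t\sim\Ber(\alpha),\qquad q_{T+1}\sim\pi_\eta.\]
If instead $q_1\in[0,B]$ is fixed, then $\Dist_{n+1}\le C(B+\eta)/(\eta\sqrt n)$, where $C$ depends only on $\alpha$.
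\end{theorem}

Thus, although an error always raises the threshold, the new threshold carries no information about whether an error occurred. Errors happen at thresholds that were low to begin with, and the upward move offsets this exactly. Intuitively, each level is crossed equally often from below and from above. A memoryless move stops at a given level at a rate that does not depend on where it began, and the rates for upward and downward moves are in the ratio $\alpha:(1-\alpha)$. So at every level, a fraction $\alpha$ of the landings follow an error.

The Gibbs law also describes the quality of each prediction set, including its instantaneous coverage $F(q_t)$.

\begin{corollary}\label{cor:gibbs}
In Theorem~\ref{thm:exact} with $q_1\sim\pi_\eta$, for every $t\geq 1$ and $x\ge0$,
\[\PP\big(L(q_t)>\alpha(1-\alpha)\eta x\big)\le e^{-x},\qquad\E\big(F(q_t)-(1-\alpha)\big)^2=\alpha(1-\alpha)\,\eta\int\pi_\eta\,dF.\]
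\end{corollary}

Next we show that the exponential distribution is forced. No other multiplier gives independent errors on even one data stream.

\begin{theorem}\label{thm:unique}
Let $\alpha\ne1/2$ and $\eta_t\equiv\eta$, and draw the $W_t$ from any fixed distribution on $[0,\infty)$ with mean $1$. Suppose that, for some possibly random $q_1\in\mathbb R$ and some data stream in Setting~\ref{set:adv}, the errors are I.I.D.\ $\Ber(\alpha)$.

Then $W_t\sim\Exp(1)$.
\end{theorem}

The exception is necessary. If $\alpha=1/2$, $S_t\equiv z$, $q_1$ is uniform on $\{z\pm\eta/2\}$ and $W_t$ is uniform on $\{0,2\}$, then the errors are fair coin flips.

\subsection{Results with decaying step sizes}

With a constant mean step size, the instantaneous coverage still oscillates. To make it converge we let $\eta_t$ decay, so that the equilibrium $\pi_{\eta_t}$ moves. The cost of this movement is governed by the same sequence $\Delta$ as in Theorem~\ref{thm:adversarial}, now through its $\ell_2$ norm.

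\begin{proposition}\label{prop:steer}
In Setting~\ref{set:iid}, let $\eta_t$ be nonincreasing, and start the procedure at time $m$ from $q_m\sim\pi_{\eta_m}$.

Then
\[\Dist_m\le\frac{4(B+\eta_m)}{\alpha(1-\alpha)}\,\|\Delta_{m+1:\infty}\|_2.\]
If moreover $\Delta_{t+1}(2B+\eta_t)\le\alpha(1-\alpha)/2$ for all $t\ge m$, then
\begin{equation}\label{eq:steer}
\Dist_m\le\frac4{\alpha(1-\alpha)}\Big(\sum_{t\ge m}Z_{\eta_t}^2\Delta_{t+1}^2\Big)^{1/2}.
\end{equation}
\end{proposition}

Our main result for decaying steps starts from a fixed threshold. Its second part assumes that, for some $\gamma>0$,
\begin{equation}\label{eq:growth}
|F(q)-(1-\alpha)|\ge\gamma\min\{|q-q^*|,1\}\quad\text{for all }q.
\end{equation}
This follows from the density lower bound in \citet[Proposition 2]{abb}, and it also permits atoms.

\begin{theorem}\label{thm:decay}
In Setting~\ref{set:iid}, let $\eta_t=ct^{-a}$ with $c>0$ and $a\in(0,1)$, and fix $q_1\in[0,B]$.
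\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $\alpha,B,a,c$, such that for all $n\ge C$,
\[C^{-1}\min\{1,n^{a-1/2}\}\le\sup_F\Dist_n\le C\min\{1,n^{a-1/2}\}.\]
The upper bound still holds if the scores before time $\lceil n/2\rceil$ are adversarial, and $F$ is chosen as a function of that history.
\item[(b)] If $F$ satisfies~\eqref{eq:growth}, then $\Dist_n\le Cn^{-(1-a)/2}$ for all $n$, where $C$ now also depends on $\gamma$.
\end{enumerate}
\end{theorem}

In particular, under~\eqref{eq:growth} the schedule $\eta_t\propto t^{-1/2-\eps}$ of \citet{abb} gives $\Dist_n=O(n^{-1/4+\eps/2})$ with exponential multipliers, and $\Dist_n\equiv1$ without them.

Finally, the threshold still converges, even when the score function is trained online.

\begin{proposition}\label{prop:converge}
Let $\eta_t=ct^{-a}$ with $a\in(0,1)$. Let $F_t$ be the conditional distribution function of $S_t$ given $\cF_{t-1}$, and let $F$ be a fixed distribution function whose quantile $q^*$ is unique.

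Then, almost surely on the event that $F_t\to F$ weakly, we have $q_t\to q^*$.
\end{proposition}

\section{Proofs}

This section proves the four theorems, Corollary~\ref{cor:gibbs} and Proposition~\ref{prop:steer}. The remaining proofs are in the Appendix. The value of $C$ may change from line to line.

We use three auxiliary facts. The first is Lemma~1 of \citet{abb}, applied pathwise to the step sizes $\eta_tW_t$: for any scores and any $q_1\in[0,B]$,
\begin{equation}\label{eq:range}
-\alpha M_T\le q_t\le B+(1-\alpha)M_T\quad\text{for all }t\le T+1.
\end{equation}
For $\eta_t=ct^{-a}$ this gives $\sup_t\E q_t^2\le C$, uniformly over data streams. The other two facts describe the Gibbs laws and the speed at which the procedure forgets its starting point.

\begin{lemma}\label{lem:gibbs}
Write $\pi=\pi_\eta$ and $Z=Z_\eta$, and let $q\sim\pi$.
\begin{enumerate}
\item[(i)] $\eta\le Z\le B+\eta$.
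\item[(ii)] Both $\beta L(q)$ and $|q-q^*|/Z$ are stochastically dominated by $\Exp(1)$.
\item[(iii)] For $\delta\ge0$, let $\tilde\pi=\pi_{\eta/(1+\delta)}$ and $G(x)=\int_{-\infty}^x(\pi-\tilde\pi)$. Then $|\tilde\pi-\pi|\le\delta\max\{1,\beta L\}\pi$, and
\[-\delta\big(Z+(x-q^*)_+\big)\pi(x)\le G(x)\le\delta\big(Z+(q^*-x)_+\big)\pi(x).\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:forget}
Consider two runs in Setting~\ref{set:iid} with the same $F$, started at time $m$ from $q_m$ and $q'_m$. If $\eta_t\in[\eta/2,\eta]$ for $m\le t<m+k$, then
\[\TV\big(\mathrm{Law}(q_{m+k}),\mathrm{Law}(q'_{m+k})\big)\le C\,\frac{\E|q_m-q'_m|+\eta}{\eta\sqrt k},\]
where $C$ depends only on $\alpha$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:adversarial}}

Summation by parts, as in \citet[Theorem 2]{abb}, and~\eqref{eq:range} give
\[\Big|\sum_{t\le T}W_t(e_t-\alpha)\Big|=\Big|\sum_{r\le T}\Delta_r(q_{T+1}-q_r)\Big|\le(B+M_T)\|\Delta_{1:T}\|_1.\]
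It remains to bound $A=\sum_{t\le T}(1-W_t)(e_t-\alpha)$. For $|v|\le1/2$ we have $\E e^{v(1-W_t)}=e^v/(1+v)\le e^{v^2}$. Since $W_t$ is independent of $(\cF_{t-1},e_t)$, it follows that $\E e^{\pm uA}\le e^{Tu^2}$ for $0\le u\le1/2$. Take $u=\sqrt{\log(2/\delta)/T}$. If $u>1/2$ the theorem is trivial. Otherwise Markov's inequality gives $\PP(|A|>2Tu)\le2e^{-Tu^2}=\delta$.

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:gibbs}}

Upward moves are exponential with rate $\lambda=\alpha\beta$, and downward moves with rate $\mu=(1-\alpha)\beta$. The density $\pi=\pi_\eta$ is absolutely continuous, with $\pi'=-\beta(F-(1-\alpha))\pi$ almost everywhere. Equivalently,
\begin{equation}\label{eq:ode}
\pi'+\lambda\pi=\beta(1-F)\pi,\qquad-\pi'+\mu\pi=\beta F\pi.
\end{equation}
If $q_t\sim\pi$, the joint densities of $(e_t,q_{t+1})$ at $(1,y)$ and at $(0,y)$ are therefore
\begin{equation}\label{eq:onestep}
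\begin{aligned}
\int_{-\infty}^y\pi(x)(1-F(x))\,\lambda e^{-\lambda(y-x)}dx&=\frac\lambda\beta e^{-\lambda y}\int_{-\infty}^y\big(\pi(x)e^{\lambda x}\big)'dx=\alpha\pi(y),\\
\int_y^\infty\pi(x)F(x)\,\mu e^{-\mu(x-y)}dx&=-\frac\mu\beta e^{\mu y}\int_y^\infty\big(\pi(x)e^{-\mu x}\big)'dx=(1-\alpha)\pi(y).
\end{aligned}
\end{equation}
So $e_t\sim\Ber(\alpha)$ and $q_{t+1}\sim\pi$ are independent. This pair is a function of $(q_t,S_t,W_t)$, so it is independent of $(e_1,\dots,e_{t-1})$ whenever $q_t$ is. The first claim follows by induction.

The law of $(e_{n+1},e_{n+2},\dots)$ is obtained from that of $q_{n+1}$ through a fixed Markov kernel. The second claim thus follows from Lemma~\ref{lem:forget} with $q_1'\sim\pi$, since $\E|q_1-q_1'|\le B+Z_\eta\le2B+\eta$ by Lemma~\ref{lem:gibbs}.

The tail bound in Corollary~\ref{cor:gibbs} is Lemma~\ref{lem:gibbs}(ii). For the identity, integration by parts gives
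\[\int(F-(1-\alpha))^2\pi=-\frac1\beta\int(F-(1-\alpha))\pi'=\frac1\beta\int\pi\,dF.\]

\subsection{Proof of Theorem~\ref{thm:unique}}

\paragraph{The multiplier has exponential moments.}
If $q_t>B+2k\eta$ and $W_t+\dots+W_{t+k-1}\le2k$, then $e_t=\dots=e_{t+k-1}=0$. The second event is independent of $q_t$, and has probability at least $1/2$ by Markov's inequality. Hence $\PP(q_t>B+2k\eta)\le2(1-\alpha)^k$, and similarly $\PP(q_t<-2k\eta)\le2\alpha^k$. So $q_1$ and $q_2$ have exponential tails. Since $\eta\min\{\alpha,1-\alpha\}W_1\le|q_2-q_1|$, the function $\psi(u)=\E e^{uW_1}$ is finite near $0$.

\paragraph{A functional equation.}
Fix $u$ with $|u|$ sufficiently small, and set
\[g=\frac\alpha{\psi((1-\alpha)u)}+\frac{1-\alpha}{\psi(-\alpha u)}.\]
Define a probability measure $\mathbb Q$ by
\[\frac{d\mathbb Q}{d\PP}=\prod_{t\le T}\frac{e^{uW_t(e_t-\alpha)}}{\psi(u(e_t-\alpha))}=e^{u(q_{T+1}-q_1)/\eta}\prod_{t\le T}\frac1{\psi(u(e_t-\alpha))}.\]
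Because the errors are I.I.D.\ under $\PP$, we have $g^T=\E_{\mathbb Q}e^{-u(q_{T+1}-q_1)/\eta}$.

Outside $[0,B]$ the threshold always moves toward this interval, so $|q_{T+1}-q_1|\le2|q_1|+B+\eta\max_{t\le T}W_t$. Under $\mathbb Q$ the law of $q_1$ is unchanged, and
\[\E_{\mathbb Q}\big[e^{|u|W_t}\mid\cF_{t-1},e_t\big]=\frac{\psi(|u|+u(e_t-\alpha))}{\psi(u(e_t-\alpha))}\le C.\]
Bounding $\max_te^{|u|W_t}$ by the sum gives $\E_{\mathbb Q}e^{|u||q_{T+1}-q_1|/\eta}\le CT$, with $C$ free of $T$. With Jensen's inequality, this yields $(CT)^{-1}\le g^T\le CT$ for all $T$. Therefore $g=1$.

\paragraph{Solving the equation.}
Let $\kappa(u)=(1-1/\psi(u))/u$, which tends to $\E W_1=1$ as $u\to0$. The equation $g=1$ reads $\kappa((1-\alpha)u)=\kappa(-\alpha u)$. Thus $\kappa(v)=\kappa(-\rho v)$ for all small $v\ne0$, where $\rho=\min\{\alpha,1-\alpha\}/\max\{\alpha,1-\alpha\}<1$. Iterating gives $\kappa(v)=1$. Hence $\psi(v)=1/(1-v)$ near $0$, which identifies $\Exp(1)$.

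\subsection{Proof of Proposition~\ref{prop:steer}}

It suffices to prove~\eqref{eq:steer}. Indeed, \eqref{eq:steer} implies the first bound by Lemma~\ref{lem:gibbs}(i), and the first bound exceeds $1$ whenever the side condition fails.

We construct an ideal procedure, which knows $F$ and uses slightly different move lengths. Its errors will be exactly independent, and its threshold will have law $\pi_{\eta_t}$ at every time. Fix $t\geq m$ and use the notation of Lemma~\ref{lem:gibbs}, with $\eta=\eta_t$ and $1+\delta=\eta_t/\eta_{t+1}$. Then $\tilde\pi=\pi_{\eta_{t+1}}$ and $\beta\delta=\Delta_{t+1}/(\alpha(1-\alpha))$, so the side condition gives $\beta\delta(Z+B)\le1/2$.

\paragraph{One ideal move.}
Let $q\sim\pi$ and $e=\mathbf 1\{S_t>q\}$. By~\eqref{eq:onestep}, $\PP(e=1)=\alpha$, so given $e=1$ the density of $q$ is $p=\pi(1-F)/\alpha$. With $\lambda=\alpha\beta$, define
\[u=\pi+\lambda G.\]
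This function vanishes at $\pm\infty$, and $u'=\lambda(p-\tilde\pi)$ by~\eqref{eq:ode}. On $(-\infty,B]$, Lemma~\ref{lem:gibbs}(iii) gives $u\ge\pi/2$. On $(B,\infty)$ we have $p=0$, and $\tilde\pi$ decays exponentially at rate $\lambda(1+\delta)$, so
\[u(x)=\lambda\int_x^\infty\tilde\pi=\frac{\tilde\pi(x)}{1+\delta}.\]
Hence $h=\lambda\tilde\pi/u$ is positive and continuous, and is constant on $(B,\infty)$.

After an error, the ideal procedure moves up from $q=x$ to a point $y>x$ drawn with density $h(y)\exp(-\int_x^yh)$. The actual procedure does the same with the constant $\lambda$ in place of $h$. Since $u'+hu=\lambda p$, the probability, given $e=1$, that the ideal move passes over the level $y$ is
\[\int_{-\infty}^yp(x)e^{-\int_x^yh}\,dx=\frac1\lambda\int_{-\infty}^y\frac{d}{dx}\Big(u(x)e^{-\int_x^yh}\Big)dx=\frac{u(y)}\lambda.\]
Its landing point therefore has density $hu/\lambda=\tilde\pi$.

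\paragraph{The cost of the move.}
The log-likelihood ratio of the ideal move against the actual one is $\log(h(y)/\lambda)+\int_x^y(\lambda-h)$. Given $e=1$, its expectation under the ideal procedure is
\[\int\tilde\pi\log\frac h\lambda+\int(\lambda-h)\frac u\lambda=\int\Big(\tilde\pi\log\frac{\tilde\pi}u+u-\tilde\pi\Big)\le\int\frac{(\tilde\pi-u)^2}u.\]
The region $x>B$ contributes at most $\delta^2$ to the last integral. By Lemma~\ref{lem:gibbs}, the region $x\le B$ contributes at most
\[4\int\frac{(\tilde\pi-\pi)^2+\lambda^2G^2}\pi\le4\delta^2\,\E\Big[1+(\beta L(q))^2+\beta^2(Z+|q-q^*|)^2\Big]\le4\delta^2(3+5\beta^2Z^2).\]
Since $\beta Z\ge\beta\eta\ge4$, the total is at most $21(\beta\delta Z)^2$. The reflection $x\mapsto B-x$, with $\alpha$ and $1-\alpha$ exchanged, gives an ideal downward move for the case $e=0$, with the same landing density and the same bound.

\paragraph{Summing over time.}
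One ideal step takes $q\sim\pi_{\eta_t}$ to an independent pair with laws $\Ber(\alpha)$ and $\pi_{\eta_{t+1}}$. By the induction used for Theorem~\ref{thm:exact}, the ideal errors are I.I.D.\ $\Ber(\alpha)$, and the ideal threshold at time $t$ has law $\pi_{\eta_t}$. By the chain rule, the Kullback--Leibler divergence of the ideal path from the actual path, over any horizon, is at most
\[\frac{21}{\alpha^2(1-\alpha)^2}\sum_{t\ge m}Z_{\eta_t}^2\Delta_{t+1}^2.\]
Pinsker's inequality now gives~\eqref{eq:steer}.

\subsection{Proof of Theorem~\ref{thm:decay}: upper bounds}

We may assume that $n$ is large. Let $m=\lceil n/2\rceil$. Since $\Delta_{t+1}\le at^{a-1}/c$, the side condition of Proposition~\ref{prop:steer} holds from time $m$ onward. Also $\eta_t\in[\eta_m/2,\eta_m]$ for $m\le t\le n$. Compare the actual run with one started from $q'_m\sim\pi_{\eta_m}$. Lemma~\ref{lem:forget} bounds the distance between their laws at time $n$, and~\eqref{eq:steer} applies to the second run. Using Lemma~\ref{lem:gibbs}(i) and (ii), we obtain
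\begin{equation}\label{eq:master}
\Dist_n\le C\,\frac{\E|q_m-q^*|+Z_{\eta_m}}{\eta_m\sqrt n}+C\Big(\sum_{t\ge m}Z_{\eta_t}^2\,t^{2a-2}\Big)^{1/2}.
\end{equation}

For (a), only the case $a<1/2$ needs proof. We have $Z_{\eta_t}\le B+c$, and $\E|q_m-q^*|\le C$ by~\eqref{eq:range}, so both terms are $O(n^{a-1/2})$. If the history before time $m$ is adversarial, apply~\eqref{eq:master} conditionally on $\cF_{m-1}$ and average, noting that~\eqref{eq:range} still holds.

For (b), condition~\eqref{eq:growth} gives $L(q^*+y)\ge\frac\gamma2\min\{y^2,|y|\}$, and hence $Z_{\eta_t}\le C\sqrt{\eta_t}$. In the Appendix we check that
\begin{equation}\label{eq:mse}
\E(q_t-q^*)^2\le C\eta_t.
\end{equation}
Both terms in~\eqref{eq:master} are then $O(n^{-(1-a)/2})$.

\subsection{Proof of Theorem~\ref{thm:decay}: lower bound}

Let $\eps=\eps_0\eta_n$, where $\eps_0\in(0,1)$ is a constant chosen below. Take $n$ large enough that $\eta_n\le\min\{\alpha,1-\alpha\}/2$. Let $F_\pm$ put mass $\alpha\pm\eps$ at $B$ and the rest at $0$, and write $\E_\pm$ for the corresponding expectations. We show that under one of these laws the threshold has a constant distance left to travel after time $n$, and that the errors reveal this.

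\paragraph{The two means are close at time $n$.}
Let $k=\lceil K/\eta_n^2\rceil$ for a constant $K\ge1$. Set $m=n-k$ if $k\le n/2$, and $m=1$ otherwise, so that $n-m\le2k$. Consider a hybrid run that uses $F_+$ before time $m$ and $F_-$ from then on. By Pinsker's inequality, its law at time $n$ is within total variation distance $C\eps\sqrt k\le C\eps_0\sqrt K$ of that of the $F_+$ run. Its distance from the $F_-$ run is zero if $m=1$, and otherwise is at most $C/\sqrt K$ by Lemma~\ref{lem:forget}. Second moments are uniformly bounded, so a maximal coupling and Cauchy--Schwarz give
\[|\E_+q_n-\E_-q_n|\le C\big(\eps_0\sqrt K+1/\sqrt K\big)^{1/2}\le B/4,\]
once we fix $K$ large and then $\eps_0$ small.

\paragraph{They are far apart later.}
Let $x_t=q_t-B$ under $F_+$, and $x_t=q_t$ under $F_-$. In both cases, squaring~\eqref{eq:update} gives
\[\E x_{t+1}^2\le\E x_t^2-2\eps\eta_t\E|x_t|+2\eta_t^2.\]
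Summing over $n\le t<N'$, we find a time $N\in[n,N')$ with
\[\E_+|q_N-B|+\E_-|q_N|\le C\,\frac{1+\sum_{n\le t<N'}\eta_t^2}{\eps\sum_{n\le t<N'}\eta_t}.\]
If $a>1/2$, the right side tends to $0$ as $N'\to\infty$. If $a\le1/2$, take $N'=\Lambda n$ for an integer $\Lambda\ge2$. The numerator is then at most $Cn\eta_n^2\Lambda^{1-2a}\log\Lambda$, and the denominator is at least $\eps_0n\eta_n^2\Lambda^{1-a}/2$, so the ratio is small for a large constant $\Lambda$. In either case we can arrange that
\[\E_+q_N-\E_-q_N\ge3B/4,\qquad\sum_{n\le t<N}\eta_t^2\le C_1n\eta_n^2,\]
with $C_1$ free of $n$. Put $D=q_N-q_n$. Under at least one of $F_\pm$ we have $|\E D|\ge B/4$ and $\E D^2\le C$. We work under that law.

\paragraph{A bounded test statistic.}
For $\kappa\in(0,1]$, let $\theta=\kappa\min\{1,(C_1n\eta_n^2)^{-1/2}\}$ and
\[\Phi=\prod_{n\le t<N}\big(1-\mathrm i\theta\eta_t(e_t-\alpha)\big).\]
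Then $|\Phi|^2\le e^{\kappa^2}$, and $\Phi$ has mean $1$ under I.I.D.\ $\Ber(\alpha)$ errors. Hence $|\E\Phi-1|\le4\Dist_n$.

Since $\E e^{\mathrm ivW_t}=1/(1-\mathrm iv)$, the variable $R=e^{\mathrm i\theta D}\Phi$ has mean $1$ under the actual law. It follows that $\E|R-1|^2\le e^{\kappa^2}-1\le2\kappa^2$, and
\[\E\Phi-1=\E\big[e^{-\mathrm i\theta D}-1\big]+\E\big[(R-1)(e^{-\mathrm i\theta D}-1)\big].\]
Therefore
\[|\E\Phi-1|\ge\theta|\E D|-\tfrac12\theta^2\E D^2-\kappa\theta\sqrt{2\E D^2}\ge\theta(B/4-C\kappa).\]
Taking $\kappa$ to be a small constant gives $\Dist_n\ge\theta B/32$, which is the claimed bound.

\section{Discussion}

Overcorrection turns out to be a consequence of how the step sizes are distributed, and adversarial coverage does not require it. Removing it has a cost in the spread of the threshold. Squaring~\eqref{eq:update} shows that any stationary law with finite variance satisfies
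\[\E\big[(q_t-q^*)(F(q_t)-(1-\alpha))\big]=\tfrac12\alpha(1-\alpha)\eta\,\E W_t^2,\]
so at a given $\eta$, exponential multipliers double this measure of spread.

Our independence results cover a score function that is fixed, or frozen after an arbitrary training period. Under continual training we prove only coverage and convergence, and it would be useful to know how stable a learner must be for $\Dist_n$ to vanish. We also have no matching lower bound for Theorem~\ref{thm:decay}(b), and we have not studied the method empirically on dependent time series.

\begin{thebibliography}{99}
\bibitem[Angelopoulos et~al.(2023)]{pid} A.~N. Angelopoulos, E.~J. Cand\`es, and R.~J. Tibshirani. Conformal PID control for time series prediction. In \emph{Neural Information Processing Systems}, 2023.
\bibitem[Angelopoulos et~al.(2024)]{abb} A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Online conformal prediction with decaying step sizes. arXiv:2402.01139, 2024.
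\bibitem[Bierkens et~al.(2019)]{bierkens} J.~Bierkens, P.~Fearnhead, and G.~Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Annals of Statistics}, 47(3):1288--1320, 2019.
\bibitem[Burke(1956)]{burke} P.~J. Burke. The output of a queuing system. \emph{Operations Research}, 4(6):699--704, 1956.
\bibitem[Christoffersen(1998)]{christoffersen} P.~F. Christoffersen. Evaluating interval forecasts. \emph{International Economic Review}, 39(4):841--862, 1998.
\bibitem[Feldman et~al.(2023)]{feldman} S.~Feldman, L.~Ringel, S.~Bates, and Y.~Romano. Achieving risk control in online learning settings. \emph{Transactions on Machine Learning Research}, 2023.
\bibitem[Gibbs and Cand\`es(2021)]{gibbs} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. In \emph{Neural Information Processing Systems}, 2021.
\bibitem[Gui et~al.(2026)]{gui} Y.~Gui, R.~F. Barber, and C.~Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.
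\bibitem[Guo et~al.(2025)]{guo} W.~Guo, M.~Tao, and Y.~Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. In \emph{International Conference on Learning Representations}, 2025.
\bibitem[L\'evy(1931)]{levy} P.~L\'evy. Sur les s\'eries dont les termes sont des variables \'eventuelles ind\'ependantes. \emph{Studia Mathematica}, 3:119--155, 1931.
\bibitem[Liu(2026)]{liu} M.~Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.
\bibitem[Monmarch\'e(2016)]{monmarche} P.~Monmarch\'e. Piecewise deterministic simulated annealing. \emph{ALEA}, 13:357--398, 2016.
\bibitem[Vaikuntanathan and Jarzynski(2008)]{escort} S.~Vaikuntanathan and C.~Jarzynski. Escorted free energy simulations: improving convergence by reducing dissipation. \emph{Physical Review Letters}, 100:190601, 2008.
\bibitem[Vovk(2002)]{vovk} V.~Vovk. On-line confidence machines are well-calibrated. In \emph{IEEE Symposium on Foundations of Computer Science}, pages 187--196, 2002.
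\bibitem[Yoshida et~al.(2025)]{yoshida} N.~Yoshida, S.~Nakakita, and M.~Imaizumi. Effect of random learning rate: theoretical analysis of SGD dynamics in non-convex optimization via stationary distribution. \emph{Transactions on Machine Learning Research}, 2025.
\bibitem[Zaffran et~al.(2022)]{zaffran} M.~Zaffran, O.~F\'eron, Y.~Goude, J.~Josse, and A.~Dieuleveut. Adaptive conformal predictions for time series. In \emph{International Conference on Machine Learning}, 2022.
\end{thebibliography}

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:gibbs}}

The slope of $L$ lies in $[-(1-\alpha),\alpha]$, and takes its extreme values to the left and right of $[0,B]$. Since $\min L=0$ and $\frac1{\alpha\beta}+\frac1{(1-\alpha)\beta}=\eta$, part (i) follows. For the other parts, translate so that $q^*=0$, and write $V=\beta L$ and $H(x)=\int_x^\infty\pi$.

For (ii), the length $\ell(v)$ of the interval $\{V\le v\}$ is concave in $v\ge0$, because $V$ is convex. So for $x\ge0$,
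\[\PP(V(q)>x)=\frac{e^{-x}}Z\int_0^\infty e^{-v}\ell'(v+x)\,dv\le\frac{e^{-x}}Z\int_0^\infty e^{-v}\ell'(v)\,dv\le e^{-x}.\]
Convexity and $V(0)=0$ also give $V(x+y)\ge V(x)+V(y)$ for $x,y\ge0$. Hence
\begin{equation}\label{eq:mills}
H(x)\le Z\pi(x)\quad\text{for }x\ge0.
\end{equation}
As $H'=-\pi$, this yields $H(x)\le H(0)e^{-x/Z}$. Adding the analogous bound for the left tail proves (ii).

For (iii), convexity gives $V(x)\le(1+\delta)V(x)\le V((1+\delta)x)$. The normalizing constant of $\tilde\pi$ therefore lies in $[Z/(1+\delta),Z]$, and so
\[e^{-\delta V}\le\tilde\pi/\pi\le1+\delta,\qquad\tilde\pi(x)\ge\pi((1+\delta)x).\]
The first pair of inequalities gives the bound on $|\tilde\pi-\pi|$. For $x\ge0$ it also gives $G(x)=\int_x^\infty\tilde\pi-H(x)\le\delta H(x)$. In the other direction, since $\pi$ is nonincreasing on $[0,\infty)$,
\[\int_x^\infty\tilde\pi\ge\frac{H((1+\delta)x)}{1+\delta}\ge H((1+\delta)x)-\delta H(x)\ge H(x)-\delta x\pi(x)-\delta H(x).\]
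With~\eqref{eq:mills}, this proves the bounds on $G$ for $x\ge0$. The case $x\le0$ follows by reflection.

\subsection{Proof of Lemma~\ref{lem:forget}}

Rescale so that $\eta=1$, and condition on the starting points. We may assume $\eta_t\in[1/2,1]$ for all $t\ge m$, since later steps do not affect the claim. Every move is then exponential with mean in $[\rho,1]$, where $\rho=\min\{\alpha,1-\alpha\}/2$. All constants below depend only on $\alpha$.

\paragraph{Nearby thresholds can be merged.}
We claim that if $|q_t-q'_t|\le1$, then the laws of $q_{t+2}$ and $q'_{t+2}$ share a component of mass at least some constant $p_0>0$. Let $z$ be the smallest median of $F$. A threshold below $z$ moves up with probability at least $1/2$, and a threshold at or above $z$ moves down with probability at least $1/2$. The density of the move length is bounded below on $[0,3]$.

If both thresholds are below $z$, both one-step densities are thus bounded below on the unit interval just above the larger threshold, and a shared component persists through the next step. The case where both are at least $z$ is symmetric. Otherwise both are within distance $1$ of $z$. The lower one can move into $[z+1,z+2]$ and then down, while the upper one can move into $[z-1,z)$ and then up. Both two-step densities are therefore bounded below on $[z,z+1]$.

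\paragraph{Distant thresholds cross.}
Suppose the gap between the runs is $D_0=d>0$. Give both runs the same scores. Use independent multipliers when their errors agree, and a common multiplier when they disagree. Let $D_j$ be the signed gap after $j$ steps, and let $\tau=\min\{j:D_j\le0\}$.

Before $\tau$, a disagreement means that only the lower run errs. So, given the errors, each increment of $D$ has the form $\xi'-\xi$ or $-\xi$, where $\xi,\xi'$ are independent exponentials with a common mean $b\in[\rho,1]$. For $\theta\in(0,1/2]$, one step multiplies the conditional mean of $e^{-\theta D}$ by $1/(1-\theta^2b^2)$ or by $1/(1-\theta b)$. Both factors are at least $e^{\theta^2\rho^2}$, so
\[\exp\{-\theta D_{j\wedge\tau}-\theta^2\rho^2(j\wedge\tau)\}\]
is a submartingale. By memorylessness of $\xi$, given $\tau$ and the last value of $b$, the overshoot $-D_\tau$ is exponential with mean $b\le1$. Therefore
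\[e^{-\theta d}\le\frac1{1-\theta}\Big(\PP(\tau\le j)+e^{-\theta^2\rho^2j}\,\PP(\tau>j)\Big).\]
This implies $(1-e^{-\theta^2\rho^2j})\PP(\tau>j)\le\theta(1+d)$. Taking $\theta=1/(2\sqrt j)$ gives $\PP(\tau>j)\le C(1+d)/\sqrt j$.

\paragraph{Repeating the attempt.}
A cycle consists of the coupling above until the runs cross, followed by two steps coupled so that their endpoints agree with maximal probability. Repeat cycles until one ends with the runs equal, and keep them equal from then on. Each run has the correct law under this construction.

Given the history at its start, a cycle has overshoot at most $1$ with probability at least $1-e^{-1}$, so it succeeds with probability at least $p_1=p_0(1-e^{-1})$. The expected gap at its end is at most $5$, counting the overshoot and four further moves. Let $N_i$ be the length of cycle $i$, or $0$ if that cycle is not needed. Then for all $x>0$,
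\[\PP(N_1>x)\le\frac{C(1+d)}{\sqrt x},\qquad\PP(N_i>x)\le\frac{C(1-p_1)^{i-2}}{\sqrt x}\quad(i\ge2).\]
If the runs differ after $k$ steps, then $\sum_iN_i>k$, and so $N_i>k/(2i^2)$ for some $i$. By a union bound this has probability at most $C(1+d)/\sqrt k$. Averaging over the starting points completes the proof.

\subsection{Proof of~\eqref{eq:mse}}

Shrink the scores, thresholds and step sizes by a common factor so that $\eta_1\le1/2$. This preserves~\eqref{eq:growth}. Let $\phi(x)=\cosh x-1$. Then
\[\phi(x)\le|\sinh x|\min\{|x|,1\},\qquad\phi(x+\xi)\le\phi(x)+\xi\sinh x+\tfrac12\xi^2e^{|\xi|}\cosh x.\]
The increment $\xi=q_{t+1}-q_t$ has conditional mean $-\eta_t(F(q_t)-(1-\alpha))$. The conditional mean of $\frac12\xi^2e^{|\xi|}$ is at most $\eta_t^2/(1-\eta_t)^3\le8\eta_t^2$. So $v_t=\E\phi(q_t-q^*)$ satisfies
\[v_{t+1}\le(1-\gamma\eta_t+8\eta_t^2)v_t+8\eta_t^2.\]
For all large $t$ we have $8\eta_t\le\gamma/2$, $\gamma\eta_t\le1$, and, because $a<1$, also $\eta_{t+1}\ge\eta_t(1-\gamma\eta_t/4)$. For such $t$ and any $A\ge32/\gamma$, the bound $v_t\le A\eta_t$ implies
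\[v_{t+1}\le A\eta_t(1-\gamma\eta_t/4)\le A\eta_{t+1}.\]
Choose $A$ large enough to cover the earlier times, and use $x^2\le2\phi(x)$.

\subsection{Proof of Proposition~\ref{prop:deterministic}}

The statistic $A_T=\sum_{t=n}^T\eta_t(e_t-\alpha)$ depends only on the errors from time $n$ onward. When $W_t\equiv1$, it equals $q_{T+1}-q_n$.

If $\sum_t\eta_t^2=\infty$, then $\sup_T|A_T|<\infty$ by~\eqref{eq:range}. For I.I.D.\ $\Ber(\alpha)$ errors this event has probability zero, by the central limit theorem.

If $\sum_t\eta_t^2<\infty$, we use Theorem~3 of \citet{abb}: for I.I.D.\ scores with a unique quantile, the conditions $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$ imply $q_t\to q^*$ almost surely. Hence $\lim_TA_T=q^*-q_n$, which lies in a fixed set of at most $2^{n-1}$ points. For I.I.D.\ $\Ber(\alpha)$ errors this event has probability zero. Indeed, by a theorem of \citet{levy}, an almost surely convergent sum of independent discrete variables has no atoms if the product of their largest point masses is zero, and here each such mass equals $\max\{\alpha,1-\alpha\}<1$.

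\subsection{Proof of Proposition~\ref{prop:converge}}

We adapt the excursion argument of \citet[Theorem 4]{abb}. Take $\eps>0$ such that $F$ is continuous at $q^*\pm\eps$, and $\delta>0$ such that $|F(q^*\pm\eps)-(1-\alpha)|>\delta$. The martingale differences
\[\xi_t=W_t(e_t-\alpha)-\big(1-\alpha-F_t(q_t)\big)\]
satisfy $|\xi_t|\le W_t+1$. So $\E[e^{u\xi_t}\mid\cF_{t-1}]\le e^{Cu^2}$ for $|u|\le1/2$, with $C$ universal. Let $u_0=\min\{1/2,\delta/(2C)\}$. Since $\eta_r\le\eta_t$ for $r\ge t$, for either sign the process
\[\exp\Big\{\frac{u_0}{\eta_t}\sum_{r=t}^{t'}\eta_r(\pm\xi_r-\delta/2)\Big\},\qquad t'\ge t-1,\]
is a supermartingale. By Ville's inequality, the sum in the exponent ever exceeds $\eps$ with probability at most $e^{-u_0\eps/\eta_t}$, which is summable in $t$. By Borel--Cantelli, almost surely $\eta_tW_t\to0$, and for all large $t$ and all $t'\ge t$,
\[\Big|\sum_{r=t}^{t'}\eta_r\xi_r\Big|\le\eps+\frac\delta2\sum_{r=t}^{t'}\eta_r.\]

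Now suppose also that $F_t\to F$ weakly, so that $F_t(q^*+\eps)\ge1-\alpha+\delta$ for large $t$. If $t$ is large and $q_r>q^*+\eps$ for all $t\le r\le t'$, then
\[q_{t'+1}-q_t\le\eps-\frac\delta2\sum_{r=t}^{t'}\eta_r.\]
As $\sum_r\eta_r=\infty$, every excursion above $q^*+\eps$ ends. An excursion that begins at a large time $t$ starts at most $\eta_{t-1}W_{t-1}$ above that level, and rises by at most a further $\eps$. Hence $\limsup_tq_t\le q^*+2\eps$. Symmetrically, $\liminf_tq_t\ge q^*-2\eps$. Letting $\eps\to0$ along a sequence completes the proof.

\end{document}
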